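\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Plant-Independent Penalties for Input-Constrained MPC to
Enforce State Constraints, and the Limits of Quadratic Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the feasible set of a linear system with compact
convex constraints survives when the state constraints are removed from Model
Predictive Control (MPC) and only checked afterwards by a reference governor.
We prove a maximum principle for convex stage costs with bounded logarithmic
gradient: the peak stage cost of an optimal trajectory exceeds that of a
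competing trajectory by a factor that depends on the plant only through its
order $n$. This yields an explicit quadratic MPC problem, constrained only in
its inputs and in auxiliary inputs, that enforces all constraints on $(1-\eps)$
times the maximal control invariant set. The same stage cost serves every
stabilizable plant of order $n$, provided that the horizon exceeds a
plant-dependent bound. For symmetric box constraints with
$\eps\le1/(n+m)$, where $m$ is the number of inputs, its weights are
$\eps^{-O(n)}$, and the order of this exponent is optimal. Tuning the usual
quadratic cost is not enough. On stable single-input plants of order ten, the
sequence checked by the governor can exceed achievable state bounds by an
arbitrarily large factor, for all weights, horizons and admissible commands.
\end{abstract}

\section{Introduction}

MPC problems with only input constraints are always feasible and are well suited
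to projected gradient solvers. Castroviejo-Fernandez, Leung and Kolmanovsky
\cite{source} therefore proposed to leave the state constraints to a reference
governor \cite{survey}. Their scheme, RGMPC, solves an input constrained linear
quadratic MPC (uMPC) problem, extends the solution with a saturated Linear
Quadratic Regulator (LQR), and accepts the command if the resulting trajectory
is admissible. Their guarantees assume that some command is accepted at the
initial state. Whether the state constraints can be dropped thus depends on how
the set of such states compares with the maximal control invariant set
$\mathcal C$, which no controller can improve on. That set is hard to compute
\cite{vh}, so a guarantee that does not require it is desirable.

Earlier guarantees depend on the plant. Feasibility governors \cite{fg} enlarge
the domain of an MPC that retains its state constraints. Transient bounds for
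linear feedback can be certified, for a given plant, by matrix inequalities
\cite{hpw}. Soft constraints \cite{sr} are exact once the weight of a nonsmooth
penalty exceeds the Lagrange multipliers \cite{km}. Closest to our work is the
relaxed barrier MPC of Feller and Ebenbauer \cite{fe}, which enforces
constraints when its relaxation parameter is small enough for the problem at
hand. The elementary way to choose such a parameter is to bound one term of the
cost by the whole sum. That bound deteriorates without limit for slow modes or
fast sampling. Sensitivity estimates such as \cite{saz} are uniform in the
horizon, but involve regularity constants of the system.

In this paper we remove the dependence of the penalty on the plant.
Theorem~\ref{thm:max} bounds the peak of a convex stage cost along a bounded
optimal trajectory, using only the order $n$ and the logarithmic gradient of the
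cost. Theorem~\ref{thm:scheme} deduces that one explicit stage cost makes the
governor accept every state of $(1-\eps)\mathcal C$, for every stabilizable
plant and all sufficiently long horizons. The resulting quadratic cost is no
larger than that of any controller that respects the constraints tightened by
$1-\eps$. Two further results show why such a cost is needed. By
Theorem~\ref{thm:quad}, no tuning of the original RGMPC has this property on all
plants, even if it is chosen after the plant and the initial state, and even if
the state constraints are relaxed by an arbitrary factor. By
Theorem~\ref{thm:lower}, every differentiable, positive definite, convex stage
cost that works for all plants is exponentially steep in $n$ when $\eps<1/2$.
These are worst-case results, and no reduction in running time is claimed.

The proof of Theorem~\ref{thm:max} draws on classical tools: Potapov's
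factorization \cite{potapov}, the estimate behind the peak gain bound of Boyd
and Doyle \cite{bd}, Beurling's norm of decreasing majorants, averages of
Bochner--Fej\'er type, and the cutoff argument of Caccioppoli's inequality.
Shadrin's mesh-independent bound for least squares splines \cite{shadrin} is a
linear result in a similar spirit.

Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:scheme}
presents the scheme and its analysis. Section~\ref{sec:ex} constructs the
examples that prove the two negative results.

\textbf{Notations:} $\|x\|_W^2=x^\top Wx$, and $\|\cdot\|_F$ is the Frobenius
norm. For sequences, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the
usual norms and $*$ is convolution. A convolution operator is identified with
its kernel, and $\Psi^*$ is the adjoint of $\Psi$. We write $a\lesssim b$ if
$a\le Cb$ for an absolute constant $C$.

\section{Preliminaries}\label{sec:prelim}

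\subsection{Class of systems}
Consider
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad z_k=(x_k,u_k)\in\Z=\mathcal X\times\U,
\end{equation}
where $\mathcal X\subset\mathbb R^n$ and $\U\subset\mathbb R^m$ are compact
convex neighborhoods of the origin. A \emph{trajectory} is a sequence
$\{z_k\}_{k\ge0}$ that obeys the dynamics, and it is \emph{admissible} if it
stays in $\Z$. The set $\mathcal C$ consists of the initial states of admissible
trajectories. By linearity, $(1-\eps)\mathcal C$ consists of the initial states
of trajectories that stay in $(1-\eps)\Z$.

\begin{ass}\label{ass:1}
$(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $P$ is the stabilizing
solution of the associated discrete algebraic Riccati equation.
\end{ass}

Let $K=-(R+B^\top PB)^{-1}B^\top PA$ and $|z|^2=\|x\|_Q^2+\|u\|_R^2$. Gradients,
distances and the unit ball $\mathcal B$ in $\mathbb R^{n+m}$ refer to this
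norm. Completing the square gives
\begin{equation}\label{eq:ric}
|z|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|^2_{R+B^\top PB}.
\end{equation}

\begin{ass}\label{ass:2}
$\chi^{-1}\mathcal B\subseteq\Z\subseteq\mathcal B$ for some $\chi\ge1$.
\end{ass}

This can always be arranged by multiplying $Q$ and $R$ by a common constant, and
$\chi$ does not involve $A$ or $B$. For a symmetric box with weights given by
Bryson's rule, $\chi=\sqrt{n+m}$.

\subsection{Input constrained MPC and the governor's test}
A command $v$ selects a steady state $z_{ss}(v)=(x_{ss}(v),u_{ss}(v))$ in the
interior of $\Z$, with $z_{ss}(0)=0$. The uMPC problem with horizon $N$ is
\begin{equation}\label{eq:umpc}
\min_{u_0,\dots,u_{N-1}\in\U}\ \sum_{k=0}^{N-1}|z_k-z_{ss}(v)|^2
+\|x_N-x_{ss}(v)\|_P^2,
\end{equation}
subject to the dynamics. The \emph{padded trajectory} uses the optimal inputs
for $k<N$, and afterwards the projection of $u_{ss}(v)+K(x_k-x_{ss}(v))$ onto
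$\U$. Let $\mathcal I(v)$ be an admissible, LQR invariant neighborhood of
$x_{ss}(v)$. As in \cite{source}, $\mathcal P(v)$ is the set of initial states
whose padded trajectory is admissible and satisfies
$x_{N_{\tt RG}-1}\in\mathcal I(v)$, where $N_{\tt RG}$ is the governor's
horizon. RGMPC accepts $v$ at $x$ exactly when $x\in\mathcal P(v)$.

\section{Proposed scheme}\label{sec:scheme}

We take $v=0$. Other commands are treated by translating $\Z$, which changes
only the normalization in Assumption~\ref{ass:2}. Fix $\eps\in(0,1)$ and an
integer $J\ge1$, and set
\[
\Delta=\frac{\eps}{\chi J},\qquad r_j=1-\eps+\frac{j\eps}{J},\qquad
q_j=\frac{2^j}{\Delta^2},\qquad \kappa=1+\sum_{j=0}^{J-1}q_j .
\]
We keep the padding and the governor's test, and replace \eqref{eq:umpc} by
\begin{equation}\label{eq:new}
\min_{u_k\in\U,\ s_{kj}\in r_j\Z}\ \sum_{k=0}^{N-1}\Big(|z_k|^2
+\sum_{j=0}^{J-1}q_j|z_k-s_{kj}|^2\Big)+\|x_N\|_P^2 .
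\end{equation}
The auxiliary inputs $s_{kj}$ do not enter the dynamics. No predicted state is
constrained, so \eqref{eq:new} is always feasible. If $\Z$ is a box, it is a box
constrained quadratic program. Problem \eqref{eq:new} is a form of soft
constrained MPC. Our task is to show that $J$ can be chosen without knowing the
plant, and we begin with three lemmas.

For a sequence $g$ indexed by $\mathbb Z$ and a real $S\ge1$, define
\[
g^\sharp(s)=\sup_{|k|\ge s}|g_k|,\qquad
\|g\|_\sharp=\sum_{s=0}^\infty g^\sharp(s),\qquad
[g]_S=S\|g\|_\infty+\|g\|_\sharp,
\]
with the operator norm used for matrices. For a bounded sequence $a_k\ge0$ and a
real $T\ge1$, define
\[
\bar a(T)=\frac1T\sum_{|k|<T}a_k,\qquad a^*(T)=\sup_{S\ge T}\bar a(S).
\]

\begin{lem}\label{lem:sharp}
The following inequalities hold:
\begin{gather}
a^*(S)\le a^*(T)\le (S/T)\,a^*(S)\qquad(1\le T\le S),\label{eq:doub}\\
\sum_k a_k|g_k|\le a^*(S)\,[g]_S,\qquad
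[f*g]_S\lesssim\|f\|_\sharp\,[g]_S.\label{eq:pair}
\end{gather}
\end{lem}
\begin{proof}
The function $T\bar a(T)$ is nondecreasing, which gives \eqref{eq:doub}. For
$0<t<\|g\|_\infty$, let $N_t$ be the number of integers $s\ge0$ with
$g^\sharp(s)>t$. The set $\{k:|g_k|>t\}$ lies in $\{|k|<N_t\}$, so the sum of
$a_k$ over it is at most $(S+N_t)a^*(S)$. Integration in $t$ gives the first
part of \eqref{eq:pair}. The second follows from $\|f\|_1\le2\|f\|_\sharp$ and
$(f*g)^\sharp(s)\le\|f\|_1g^\sharp(s/2)+\|g\|_1f^\sharp(s/2)$.
\end{proof}

The next lemma describes the trajectories through $n$ first order filters, each
with one time constant $T_j$ and one frequency $\theta_j$. Trajectories are
extended by zero before their initial time, and may be complex.

\begin{lem}\label{lem:fact}
Under Assumption~\ref{ass:1}, there are a subspace
$\mathcal E\subseteq\mathbb C^{n+m}$ and, for $j=1,\dots,n$, orthogonal
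projections $E_j$, numbers $T_j\ge1$ and $\theta_j\in\mathbb R$, and scalar
sequences $h_j$ supported on $k\ge0$, with the following properties. Write
$\Phi_jg=g+E_j(h_j*g)$, $\Psi_j=\Phi_1\cdots\Phi_j$, $\Psi_0=I$ and
$\Psi=\Psi_n$.
\begin{itemize}
\item[(a)] $|h_j(k)|\lesssim T_j^{-1}e^{-k/T_j}$, and
$\|h_j-h_j(\cdot-\tau)\|_1\lesssim|1-e^{\mathrm i\theta_j\tau}|+|\tau|/T_j$ for
$\tau\in\mathbb Z$.
\item[(b)] $\Phi_j^*=\Phi_j^{-1}$ and $\|\Psi_j\|_\sharp\lesssim n$.
\item[(c)] If $z$ is a bounded trajectory, then $(\Psi^*z)_k\in\mathcal E$ for
$k\ge0$. If also $x_0=0$, then $(\Psi^*z)_k=0$ for $k<0$.
\item[(d)] If $f$ has finite support in $k\ge0$ and values in $\mathcal E$, then
$\Psi f$ is a summable trajectory with zero initial state.
\end{itemize}
\end{lem}
\begin{proof}
Use orthonormal coordinates for $z$. Put $\xi=P^{1/2}x$ and
$e=(R+B^\top PB)^{1/2}(u-Kx)$. By \eqref{eq:ric}, the linear map
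$(\xi_k,e_k)\mapsto(\xi_{k+1},z_k)$ is an isometry. Append $n$ columns to its
matrix to obtain an orthogonal matrix
$\mathsf V=\left[\begin{smallmatrix}\mathsf A&\mathsf B\\
\mathsf C&\mathsf D\end{smallmatrix}\right]$. The block $\mathsf A$ is similar
to $A+BK$, hence Schur stable. Let $\Psi$ be the causal operator $f\mapsto z$
defined by $(\xi_{k+1},z_k)=\mathsf V(\xi_k,f_k)$, and let
$\mathcal E=\mathbb C^m\times\{0\}$. Then (d) holds. The adjoint $z\mapsto f$ is
computed from the unique bounded solution of
$(\xi_k,f_k)=\mathsf V^\top(\xi_{k+1},z_k)$. Along a bounded trajectory,
$f_k=(e_k,0)$ solves this recursion for $k\ge0$. If $x_0=0$, the extension by
zero solves it for all $k$. This proves (c).

The transfer function of $\Psi$ in the delay variable $w$ is square, inner and
of McMillan degree at most $n$. By Potapov's theorem \cite{potapov}, such a
function is a product of $n$ factors
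\[
I+\Big(\frac{\alpha_j-e^{\mathrm i\theta_j}w}
{1-\alpha_je^{\mathrm i\theta_j}w}-1\Big)E_j,\qquad 0\le\alpha_j<1,
\]
times a constant unitary matrix on the right, where the $E_j$ are orthogonal
projections of rank at most one. We absorb the constant into $\mathcal E$. Set
$T_j=1/(1-\alpha_j)$. Then $h_j(k)=-e^{\mathrm i\theta_jk}p_k$, where
$p_0=1-\alpha_j$ and $p_k=(1-\alpha_j^2)\alpha_j^{k-1}$ for $k\ge1$. The
sequence $p$ has sum $2$ and total variation at most $4/T_j$, and (a) follows.

Each factor is unitary on the circle and has a stable unitary realization with
at most one state. By cascading, $\Psi_j$ has one with at most $n$ states,
which we again denote by $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$. Unitarity
gives $\|\mathsf A\|\le1$, $\sum_l\|\mathsf C\mathsf A^l\|_F^2\le n$ and
$\sum_l\|\mathsf A^l\mathsf B\|_F^2\le n$. Moreover,
\[
\sup_{l\ge s}\|\mathsf C\mathsf A^l\mathsf B\|\le
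\|\mathsf C\mathsf A^{\lfloor s/2\rfloor}\|_F\,
\|\mathsf A^{\lceil s/2\rceil}\mathsf B\|_F .
\]
The Cauchy--Schwarz inequality now gives $\|\Psi_j\|_\sharp\le1+2n$.
\end{proof}

We also need averages over time shifts that nearly preserve all $n$ frequencies.
For $\eta\in(0,1/2]$ and real $T\ge1$, let $\varphi^T_k=\max\{0,1-|k|/T\}$ and
\[
\beta_\tau=\prod_{j=1}^n\sum_{l\in\mathbb Z}(1-\eta^2)^{|l|}
e^{\mathrm il\theta_j\tau},\qquad
\mu(T)=\frac1T\sum_\tau\varphi^T_\tau\beta_\tau,\qquad
\pi^T_\tau=\frac{\varphi^T_\tau\beta_\tau}{T\mu(T)} .
\]
As a product of Poisson kernels, $\beta$ is positive and even. Thus $\pi^T$ is a
symmetric probability distribution on $\{|\tau|<T\}$.

\begin{lem}\label{lem:bohr}
We have $\mu(1)\le(2/\eta^2)^n$, and $1\le\mu(T)\le5\mu(S)$ for $1\le S\le T$.
Furthermore,
\begin{equation}\label{eq:bohr}
\|\varphi^T*\beta\|_\infty\le T\mu(T),\qquad
\|h_j-\pi^T*h_j\|_1\lesssim\eta+T/T_j .
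\end{equation}
\end{lem}
\begin{proof}
The first bound holds because $\mu(1)=\beta_0$. By Poisson summation, the
Fourier transform $\hat\varphi^T$ is nonnegative and $\hat\varphi^T(0)\ge T$.
Expanding $\beta$ gives
\[
(\varphi^T*\beta)_s=\sum_{l\in\mathbb Z^n}(1-\eta^2)^{\|l\|_1}
\hat\varphi^T(l\cdot\theta)\,e^{\mathrm i(l\cdot\theta)s}.
\]
The coefficients are nonnegative, so the maximum is at $s=0$, where the value is
$T\mu(T)$. The term $l=0$ shows that $\mu(T)\ge1$. Summing
$(\varphi^S*\beta)_s\le S\mu(S)$ over $|s|<2T$ gives
$S\sum_{|\tau|<T}\beta_\tau\le(4T+1)S\mu(S)$, so $\mu(T)\le5\mu(S)$.

Multiplying $\beta_\tau$ by $e^{\mathrm i\theta_j\tau}$ shifts the index $l_j$
by one, which leaves each coefficient at least $1-\eta^2$ times its former
value. Hence $\sum_\tau\pi^T_\tau\cos(\theta_j\tau)\ge1-\eta^2$, and so
$\sum_\tau\pi^T_\tau|1-e^{\mathrm i\theta_j\tau}|\le\sqrt2\,\eta$.
Lemma~\ref{lem:fact}(a) completes the proof.
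\end{proof}

\begin{thm}\label{thm:max}
Let Assumption~\ref{ass:1} hold. Let $L:\mathbb R^{n+m}\to(0,\infty)$ be convex
and differentiable, with $|\nabla L|\le\Lambda L$ on $\mathcal B$ for some
$\Lambda\ge1$. Let $z^\star$ and $\hat z$ be trajectories in $\mathcal B$ with
the same initial state. Suppose that $z^\star$ is stationary, that is,
\begin{equation}\label{eq:stat}
\sum_{k\ge0}\langle\nabla L(z^\star_k),w_k\rangle=0
\end{equation}
for every summable real trajectory $w$ with zero initial state. Then, for an
absolute constant $C_0$,
\[
\sup_kL(z^\star_k)\le(C_0n^3\Lambda)^{4n+4}\,\sup_kL(\hat z_k).
\]
\end{thm}
\begin{proof}
Let $H=\sup_kL(\hat z_k)$ and fix a time $k_0$. Relabel time so that this
instant is $0$ and the trajectories start at $-k_0$. Put $a_k=L(z^\star_k)$ for
$k\ge-k_0$, and $a_k=0$ earlier. The sequence $a$ is bounded, and we must
estimate $a_0\le a^*(1)$. Let $\eta=c/(n^3\Lambda)$, where the absolute constant
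$c\le1/2$ is chosen below.

Sort the numbers $1,T_1,\dots,T_n,\max\{k_0,1\}$ as
$1=S_0\le\dots\le S_{n+1}$. Set $S_{n+2}=\infty$ and $a^*(\infty)=0$. Let
$\rho_i=\mu(S_i)/\mu(S_{i+1})$ for $i\le n$, and $\rho_{n+1}=1$. By
Lemma~\ref{lem:bohr}, $\rho_i\ge1/5$. Fix $i\in\{0,\dots,n+1\}$ and a finite $T$
with
\begin{equation}\label{eq:gap}
S_i/\eta\le T\le\eta S_{i+1},
\end{equation}
and write $\varphi=\varphi^T$. Each index $j$ is either \emph{fast}, with
$T_j\le S_i\le\eta T$, or \emph{slow}, with $T_j\ge S_{i+1}$.

\emph{Step 1: a competitor.} If $k_0\le S_i$ (case A), let $\tilde z=\hat z$.
Then $\sum_{k\ge-k_0}\varphi_kL(\tilde z_k)\lesssim TH$. Otherwise
$k_0\ge S_{i+1}$ (case B), and we let $T'=\eta S_{i+1}\ge T$ and
$\tilde z=\pi^{T'}*z^\star$. The kernel $\varphi*\pi^{T'}$ is supported in
$|k|<2T'\le k_0$. By \eqref{eq:bohr}, it is bounded by $T\mu(T)/(T'\mu(T'))$.
Jensen's inequality, Lemma~\ref{lem:bohr} and \eqref{eq:doub} give
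\[
\sum_k\varphi_kL(\tilde z_k)\le 2T\frac{\mu(T)}{\mu(T')}\,\bar a(2T')
\lesssim T\frac{\rho_i}{\eta}\,a^*(S_{i+1}).
\]

\emph{Step 2: a localized variation.} Put
\[
\delta=z^\star-\tilde z,\qquad w=\Psi(\varphi\,\Psi^*\delta),\qquad
\nu=w-\varphi\delta .
\]
In both cases, Lemma~\ref{lem:fact}(c) shows that $\varphi\,\Psi^*\delta$ takes
values in $\mathcal E$ and vanishes before $-k_0$. In case B this uses
$T+T'\le k_0$ and the fact that $\Psi^*$ commutes with shifts. By
Lemma~\ref{lem:fact}(d), we may insert the real part of $w$ in \eqref{eq:stat}.
Convexity gives
$L(z_k^\star)-L(\tilde z_k)\le\langle\nabla L(z_k^\star),\delta_k\rangle$, and
therefore
\begin{equation}\label{eq:cacc}
\sum_k\varphi_ka_k\le\sum_{k\ge-k_0}\varphi_kL(\tilde z_k)
+\Lambda\sum_ka_k|\nu_k| .
\end{equation}

\emph{Step 3: the error.} Telescoping $\Psi_j\varphi\Psi_j^*$ in $j$ gives
\[
\nu=\sum_{j=1}^n\Psi_{j-1}E_jc_j,\qquad
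c_j=h_j*(\varphi g_j)-\varphi\,(h_j*g_j),\qquad g_j=\Psi_j^*\delta .
\]
Since $\|\delta\|_\infty\le2$, we have $\|g_j\|_\infty\lesssim n$.

Let $j$ be fast. For $l\ge1$, the sequence $\varphi(\cdot-l)-\varphi$ is bounded
by $\min\{1,l/T\}$ and supported in $|k|<T+l$. Hence
$[\varphi(\cdot-l)-\varphi]_T\lesssim l$, and
\[
[c_j]_T\lesssim n\sum_ll\,|h_j(l)|\lesssim nT_j\le n\eta T .
\]

Let $j$ be slow. The first term of $c_j$ satisfies
$|(h_j*(\varphi g_j))_k|\lesssim n(T/T_j)e^{-|k|/T_j}$, so
$[h_j*(\varphi g_j)]_{T_j}\lesssim nT$. The second term depends on the case.
In case A, the sequence $g_j=\Phi_{j+1}\cdots\Phi_n\Psi^*\delta$ vanishes before
$-k_0\ge-T$. Thus $|(h_j*g_j)_k|\lesssim nT/T_j$ for $|k|<T$, and
$[\varphi\,(h_j*g_j)]_{T_j}\lesssim nT$. In case B,
\[
h_j*g_j=(h_j-\pi^{T'}*h_j)*\Psi_j^*z^\star .
\]
Since $T'\le\eta T_j$, \eqref{eq:bohr} gives $\|h_j*g_j\|_\infty\lesssim n\eta$,
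and $[\varphi\,(h_j*g_j)]_T\lesssim n\eta T$.

Apply \eqref{eq:pair} and Lemma~\ref{lem:fact}(b) to each of these terms, and
sum over $j$. The result is
\begin{equation}\label{eq:err}
\sum_ka_k|\nu_k|\lesssim n^3T\big(\eta\,a^*(T)+a^*(S_{i+1})\big).
\end{equation}

\emph{Step 4: descent through the scales.} We have
$\bar a(T/2)\le(4/T)\sum_k\varphi_ka_k$ and $\Lambda n^3\eta=c$. For $c$ small
enough, Step 1, \eqref{eq:cacc} and \eqref{eq:err} yield
\[
\bar a(T/2)\le\tfrac12a^*(T)+C\frac{\rho_i}{\eta}\big(a^*(S_{i+1})+H\big)
\]
with an absolute constant $C$. This was derived under \eqref{eq:gap}. It also
holds when $T\ge S_i/\eta$ and $T>\eta S_{i+1}$, because \eqref{eq:doub} then
gives $\bar a(T/2)\le2a^*(S_{i+1})/\eta$. Take the supremum over
$T\ge S_i/\eta$. The left side becomes the finite number $a^*(S_i/(2\eta))$,
which absorbs the first term on the right. One more use of \eqref{eq:doub} gives
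\[
a^*(S_i)+H\lesssim\rho_i\,\eta^{-2}\big(a^*(S_{i+1})+H\big).
\]
Finally, chain these $n+2$ inequalities. The ratios telescope:
\[
\prod_i\rho_i=\mu(1)/\mu(S_{n+1})\le(2/\eta^2)^n .
\]
Hence $a_0\le(C'/\eta)^{4n+4}H$ for an absolute constant $C'$.
\end{proof}

To state the guarantee for \eqref{eq:new}, let $V_\eps(x_0)\in[0,\infty]$ be the
infimum of $\sum_k|z_k|^2$ over the trajectories from $x_0$ that stay in
$(1-\eps)\Z$.

\begin{thm}\label{thm:scheme}
There is an absolute constant $C_1$ with the following property. Let
Assumption~\ref{ass:2} hold and take
\[
J=\lceil C_1n\log(2n\chi/\eps)\rceil,\qquad\text{so that}\qquad
\kappa\le(2n\chi/\eps)^{O(n)} .
\]
For every plant satisfying Assumption~\ref{ass:1} there is $N_0$ such that, for
all $N,N_{\tt RG}\ge N_0$, the scheme based on \eqref{eq:new} satisfies
\[
(1-\eps)\mathcal C\subseteq\mathcal P(0).
\]
From each $x_0\in(1-\eps)\mathcal C$, the padded trajectory converges to the
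origin and has $\sum_k|z_k|^2\le V_\eps(x_0)$.
\end{thm}
\begin{proof}
Let $d_j(z)=\operatorname{dist}(z,r_j\Z)/\Delta$. Minimizing over the auxiliary
inputs leaves the stage cost $L-1$, where
\[
L(z)=1+|z|^2+\sum_{j=0}^{J-1}2^jd_j(z)^2 .
\]
We have $r_{j-1}\Z+\Delta\mathcal B\subseteq r_j\Z$ for $1\le j\le J$. Hence
$d_j>0$ implies $d_{j-1}\ge1$, and $d_{J-1}\ge1$ on the boundary of $\Z$. In
particular, $2d_j\le d_j^2+d_{j-1}^2$ for $j\ge1$, while $2d_0\le d_0^2+1$. It
follows that
\[
|\nabla L|\le2|z|+\frac2\Delta\sum_j2^jd_j\le\frac4\Delta L .
\]
Also, $L\le2$ on $(1-\eps)\Z$ and $L\ge2^{J-1}$ on the boundary of $\Z$. Choose
$C_1$ so large that
\begin{equation}\label{eq:J}
2^{J-1}>2\,(4C_0n^3\chi J/\eps)^{4n+4}.
\end{equation}

The functional $F(z)=\sum_k(L(z_k)-1)$ is $2$-strongly convex on $\ell^2$, and
its gradient is $2\kappa$-Lipschitz. Fix $x_0\in(1-\eps)\mathcal C$, with a
trajectory $\hat z$ in $(1-\eps)\Z$, and let $z^\circ$ be the LQR trajectory
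from $x_0$. For $t\in[0,1]$, let $z^t$ be the unique minimizer of $F$ among the
$\ell^2$ trajectories from $tx_0$. It satisfies \eqref{eq:stat} for all $\ell^2$
trajectories $w$ with zero initial state. Taking
$w=z^t-z^{t'}-(t-t')z^\circ$ at both $t$ and $t'$ gives
$\|z^t-z^{t'}\|_2\le\kappa|t-t'|\,\|z^\circ\|_2$.

The peak of the gauge of $\Z$ along $z^t$ is therefore continuous in $t$. It
vanishes at $t=0$, and it is attained because $z^t_k\to0$. If it were equal to
$1$ for some $t$, then $z^t$ would stay in $\Z\subseteq\mathcal B$ and touch the
boundary of $\Z$. Theorem~\ref{thm:max}, applied to $z^t$ and $t\hat z$, would
contradict \eqref{eq:J}. Hence $z^\star=z^1$ is admissible. The penalties vanish
on $(1-\eps)\Z$, so $\sum_k|z_k^\star|^2\le F(z^\star)\le V_\eps(x_0)$.

It remains to pass to a finite horizon, for which we use the argument of
\cite{cm}. Choose $\vartheta>0$ such that the LQR trajectory from any $x$ with
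$\|x\|_Q^2\le\vartheta$ stays in $(1-\eps)\Z$ and has its states in
$\mathcal I(0)$. Since $F(z^\star)\le F(z^\circ)\le\kappa\|x_0\|_P^2$, some
integer $N_0$ exceeds $F(z^\star)/\vartheta$ for all
$x_0\in(1-\eps)\mathcal C$. Then $\|x^\star_k\|_Q^2\le\vartheta$ for some
$k<N_0$. From that time on, the LQR minimizes the quadratic cost and pays no
penalty, so $z^\star$ follows it.

For $N\ge N_0$, deleting the penalties at times $k\ge N$ does not change the
gradient of $F$ at $z^\star$. Thus $z^\star$ is also the unique minimizer of the
modified functional. That minimization is \eqref{eq:new} without the constraint
$u_k\in\U$, which $z^\star$ satisfies. The padded trajectory is therefore
$z^\star$, and $x_0\in\mathcal P(0)$.
\end{proof}

\begin{rmk}
The horizon is not claimed to be short. For a given $x_0$, the proof shows that
any $N>V_\eps(x_0)/\vartheta$ suffices. This is the type of bound under which
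state constrained MPC reproduces its infinite horizon solution \cite{cm}.
\end{rmk}

\begin{rmk}
Relative to the unconstrained linear quadratic cost, the condition number of $F$
is at most $\kappa$, whatever the plant or the sampling period. The constants
have not been optimized, and a particular plant may need far smaller weights.
\end{rmk}

\section{Illustrative examples}\label{sec:ex}

\subsection{Comparison to RGMPC with the usual quadratic cost}
One might hope to obtain Theorem~\ref{thm:scheme} from \eqref{eq:umpc} by
weighting the constrained states heavily, perhaps at the price of some fixed
overshoot. A first order lag with a rate constraint rules this out.

\begin{thm}\label{thm:quad}
Let $\U=[-3.9,3.9]$. For every $M\ge1$ there are a Schur stable plant with
$n=10$, $m=1$ and an initial state $x_0$ such that:
\begin{itemize}
\item[(i)] some trajectory from $x_0$ converges to the origin with
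$x_k\in[-1,1]^{10}$ and $u_k\in0.93\,\U$ for all $k$;
\item[(ii)] for all $Q\succ0$, $R>0$, $N\ge1$ and every steady state with
$u_{ss}\in\U$, the padded trajectory of \eqref{eq:umpc} from $x_0$ leaves
$\mathcal X=[-M,M]^{10}$.
\end{itemize}
In particular, the RGMPC of \cite{source} accepts no command at $x_0$.
\end{thm}
\begin{proof}
Fix $\omega=(\omega_1,\omega_2,\omega_3)$ such that
$\omega_1,\omega_2,\omega_3,2\pi$ are rationally independent, and take small
parameters $0<h\le\gamma$. Let
\[
D(\theta,\tau)=\cos\theta_1+\cos\theta_2+\cos\theta_3
+\cos(\theta_1+\theta_2+\tau),\qquad d_k=e^{-h^2k}D(k\omega,hk).
\]
Four damped rotations with initial states $(1,0)$ generate $d_k$, and they form
eight states of the plant. The ninth state $\zeta$ obeys
\[
\zeta_{k+1}=\zeta_k+hy_k,\qquad y_k=(u_k-d_k-\zeta_k)/\gamma,\qquad
\zeta_0=-3/4 .
\]
The tenth state starts at zero and stores $y_{k-1}$. The plant is Schur stable.
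Its steady states have $\zeta=u=v$ and all other states zero.

Let $\tilde\tau=\operatorname{dist}(\tau,2\pi\mathbb Z)$. At a critical point of
$D(\cdot,\tau)$, the angles $\theta_1$, $\theta_2$ and
$-(\theta_1+\theta_2+\tau)$ have equal sines. Either they coincide modulo
$2\pi$, or two of their cosines cancel. Consequently,
\[
\max_\theta D=1+3\cos\frac{\tilde\tau}3,\qquad
\min_\theta D=-1-3\cos\frac{\pi-\tilde\tau}3 .
\]
At each global extremum the Hessian is definite, with eigenvalues of modulus at
least $1/2$. The range of $D(\cdot,\tau)$ has half-width at most
$1+3\cos(\pi/6)<3.6$ and midpoint
$c(\tau)=\frac32\sin(\pi/6-\tilde\tau/3)$. The choice
$\zeta_k=-e^{-h^2k}c(hk)$ gives $|y_k|\le1$ and $|u_k|\le3.6+\gamma$. This
proves (i) for $\gamma\le0.02$.

For (ii), let $\gamma\to0$. Constants in $O(\cdot)$ may depend on $M$ and
$\omega$ only. By uniform equidistribution, there is $\ell=\ell(\gamma)$ such
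that any $\ell$ consecutive points $k\omega$ are $\gamma$-dense in the
three-dimensional torus, and only a fraction $O(\gamma^{3/2})$ of them lie in
any one ball of radius $\sqrt\gamma$. Set $h=\gamma/\ell$. Suppose that, for
each small $\gamma$, some $Q,R,N,v$ keep the padded trajectory in $\mathcal X$.

\emph{Step 1: saturation is rare.} Split the times $k\le8\pi/h$ into blocks of
length $\ell$. Since $|y_k|\le M$, in the block starting at $k'$ we have
\[
u_k=D(k\omega,hk')+\zeta_{k'}+O(\gamma).
\]
Density of the orbit and $u_k\in\U$ give
\begin{equation}\label{eq:corr}
-3.9-\min_\theta D(\theta,hk')-O(\gamma)\le\zeta_{k'}
\le3.9-\max_\theta D(\theta,hk')+O(\gamma).
\end{equation}
Call $k$ \emph{saturated} if $|u_k|=3.9$. By \eqref{eq:corr}, $D(k\omega,hk')$
is then within $O(\gamma)$ of its maximum or minimum. By definiteness of the
Hessians and compactness in $\tau$, the point $k\omega$ lies within
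$O(\sqrt\gamma)$ of one of the six critical points at which the three angles
coincide. Only a fraction $O(\gamma^{3/2})$ of each block is therefore
saturated. At these times $k\omega_3$ is close to $\pi\mathbb Z$, so for small
$\gamma$ no two of them are consecutive.

\emph{Step 2: optimality conditions.} The tenth column of $A$ is zero, and hence
so is the tenth entry of $K$. Thus
\[
e_k:=\gamma^{-1}\big(u_k-v-K(x_k-x_{ss}(v))\big)=y_k+b(\zeta_k-v)-f_k,
\]
where $b$ is a scalar and $f_k$ is linear in the first eight states. The number
$\lambda=1-hb$ is an eigenvalue of $A+BK$, so $|\lambda|<1$ and $b>0$. By
\eqref{eq:ric}, problem \eqref{eq:umpc} minimizes $\sum_{k<N}e_k^2$. Use
$\zeta_1,\dots,\zeta_N$ as decision variables. Up to terms that do not depend on
them,
\[
he_k=\zeta_{k+1}-\lambda\zeta_k,\qquad
(h/\gamma)u_k=\zeta_{k+1}-(1-h/\gamma)\zeta_k .
\]
There are therefore multipliers $p_k$, zero at unsaturated times, such that
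\[
e_{k-1}-\lambda e_k+p_{k-1}-(1-h/\gamma)p_k=0,\qquad1\le k<N.
\]
The sequence $g=e+p$ satisfies
\begin{equation}\label{eq:kkt}
\begin{gathered}
g_k=e_k\quad\text{at unsaturated times},\\
|g_{k-1}-\lambda g_k|\le h(b+1/\gamma)\,|g_k-e_k| .
\end{gathered}
\end{equation}
After time $N$, the saturated LQR satisfies \eqref{eq:kkt} with $g=0$. Take
$I=[0,3\pi]$ if $hN\ge3.5\pi$, and $I=[4\pi,7\pi]$ otherwise. Along a
subsequence $I$ is fixed, and \eqref{eq:kkt} holds for all $k\ge1$ with $hk$ in
a neighborhood of $I$.

\emph{Step 3: bounds uniform in the tuning.} By Step 1, there are nine
consecutive unsaturated times with $hk\in I$. For the last eight of them
$e_{k-1}=\lambda e_k$, so $f_{k-1}-\lambda f_k=O(1+b)$. Write
$f_k=\sum_{l=1}^8c_l\sigma_l^k$. The $\sigma_l$ converge to eight distinct
nonreal points of the unit circle, and $|\sigma_l|^k\to1$ for $hk\in I$. Since
$\lambda$ is real, $|\sigma_l^{-1}-\lambda|$ is bounded away from zero.
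Inverting a Vandermonde matrix gives $c_l=O(1+b)$, and so $e_k=O(1+b)$. If $k$
is saturated, then $k+1$ is not, and $g_k=\lambda e_{k+1}$. Thus $g_k=O(1+b)$ as
well.

Put $a=1/(1+b)$. The mean of $|ag_k-ae_k|$ over $hk\in I$ is $O(\gamma^{3/2})$,
and \eqref{eq:kkt} gives
\begin{equation}\label{eq:lim}
\Big|a\,\frac{ag_{k-1}-ag_k}{h}+(1-a)\,ag_k\Big|\le\gamma^{-1}|ag_k-ae_k| .
\end{equation}
The right side has mean $O(\gamma^{1/2})$.

\emph{Step 4: the limit.} Regard all sequences as functions of $\tau=hk\in I$.
Along a subsequence, $a$ and $v$ converge, and $\zeta$ converges uniformly to an
$M$-Lipschitz function. We use the same letters for the limits. Weakly,
$y\to\zeta'$ and $af\to0$. Hence both $ae$ and $ag$ converge weakly to
$G=a\zeta'+(1-a)(\zeta-v)$. By \eqref{eq:lim}, $aG'=(1-a)G$ in the sense of
distributions, that is,
\[
a^2\zeta''=(1-a)^2(\zeta-v).
\]
So $\zeta$ is affine, or a constant plus a combination of two real exponentials.
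It changes sign at most twice. But \eqref{eq:corr} forces $\zeta\le-0.1$ at even
multiples of $\pi$ and $\zeta\ge0.1$ at odd multiples. This requires three sign
changes in $I$, a contradiction.
\end{proof}

\begin{rmk}
To keep its rate small, the controller must move $\zeta$ ahead of the peaks of
$d$. With three independent frequencies, those peaks are too rare for a
quadratic cost to prepare for them. Problem \eqref{eq:new} behaves differently
because it also penalizes inputs that approach the boundary of $\U$.
\end{rmk}

\subsection{Comparison to other plant-independent costs}
We finally show that the exponential size of $\kappa$ does not come from the
particular form of \eqref{eq:new}.

\begin{thm}\label{thm:lower}
Let $n\ge2$, $m=1$, $\Z=[-1,1]^{n+1}$ and $\eps\in(0,1)$. Let $L$ be convex and
differentiable, with $L(0)=0$ and $L>0$ elsewhere. Suppose that, for every
stabilizable plant and every $x_0\in(1-\eps)\mathcal C$, some minimizer of
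$\sum_{k\ge0}L(z_k)$ subject to the dynamics and $u_k\in\U$ is admissible. Then
the restriction $\psi$ of $L$ to the $n$-th state axis satisfies
\[
\max\{\psi'(1),-\psi'(-1)\}\ge\Big(\frac{1-\eps}{\eps}\Big)^{n-2}\psi'(1-\eps).
\]
\end{thm}
\begin{proof}
Let $S\to\infty$ and $\alpha_i=\exp(-S^{i-n})$ for $i=1,\dots,n-1$. Consider the
controllable plant with state $(\xi^1/S,\dots,\xi^{n-1}/S,y)$ and dynamics
\[
\alpha_i\xi^i_{k+1}=\xi^i_k-(1-\alpha_i)y_k,\qquad y_{k+1}=Su_k .
\]
Its bounded trajectories correspond to bounded sequences $y$, through
$\xi^i_k=(1-\alpha_i)\sum_{l\ge0}\alpha_i^ly_{k+l}$. In particular, $\xi_0^i$ is
the mean of $y$ under the distribution $\pi_i(k)=(1-\alpha_i)\alpha_i^k$. Let
$\hat y_k=(-1)^{i-1}(1-\eps)$ for $S^{n-i-1/2}\le k<S^{n-i+1/2}$, and
$\hat y_k=0$ at all remaining times. This defines a trajectory of finite cost in
$(1-\eps)\Z$, with
\begin{equation}\label{eq:mom}
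(-1)^{i-1}\xi_0^i\to1-\eps .
\end{equation}

Let $y$ belong to an admissible minimizer from the same initial state. All its
other coordinates are at most $1/S$ in modulus, so the input constraint is
inactive. Let $w$ have finite support in $k\ge1$ and satisfy
$\sum_k\alpha_i^kw_k=0$ for all $i$. Adding $w$ to $y$ preserves the initial
state, and changes each other coordinate by at most $\|w\|_1/S$ in $\ell^1$.
Optimality and continuity of $\nabla L$ on $\Z$ give
$|\sum_k\psi'(y_k)w_k|\le o(1)\|w\|_1$. By the Hahn--Banach theorem, there are
coefficients $c_i$ such that
\[
\psi'(y_k)=\sum_ic_i\alpha_i^k+o(1)\qquad\text{uniformly in }k\ge1 .
\]
Evaluating at $k=\lceil S^{n-i-1/2}\rceil$ shows that the $c_i$ are bounded.
It also shows that, along a subsequence, $c_1+\dots+c_i$ converges to some
$s_i\in[\psi'(-1),\psi'(1)]$. Put $s_0=0$. Under $\pi_i$, the variable
$\psi'(y_k)$ converges in distribution to $(1-t)s_{i-1}+ts_i$, with $t$ uniform
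on $(0,1)$.

If $s_1<\psi'(1-\eps)$, then some $y'<1-\eps$ satisfies
$\pi_1\{y_k<y'\}\to1$, which contradicts \eqref{eq:mom}. Hence
$s_1\ge\psi'(1-\eps)>0$. Now let $i\ge2$, and suppose that $s_{i-1}$ has sign
$(-1)^i$. By \eqref{eq:mom}, $|y_k|\le1$ and Markov's inequality, $y_k$ has this
sign with $\pi_i$-probability at most $\eps+o(1)$. The same holds for
$\psi'(y_k)$. Therefore $s_i$ has the opposite sign, and
$|s_{i-1}|/(|s_{i-1}|+|s_i|)\le\eps$. Induction up to $i=n-1$ proves the claim.
\end{proof}

\begin{rmk}
If such an $L$ is strongly convex with Lipschitz gradient, its condition number
is thus at least $(1-\eps)((1-\eps)/\eps)^{n-2}$. For this box, $n\ge3$ and
$\eps\le1/n$, Theorems~\ref{thm:scheme} and~\ref{thm:lower} show that the least
condition number of a stage cost that works for all plants is
$\eps^{-\Theta(n)}$.
\end{rmk}

\section{Conclusion}
For linear systems with compact convex constraints, the state constraints can be
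removed from a sufficiently long MPC problem while keeping $(1-\eps)$ times the
maximal control invariant set. The stage cost that achieves this depends on the
plant only through its dimensions. Such a cost must be exponentially steep in the
order of the plant, and it cannot in general be replaced by a retuned quadratic
cost and a reference governor. For fixed $\eps$, the upper and lower bounds on
$\log\kappa$ still differ by a factor of order $\log n$. Disturbances and
nonconvex constraints have not been considered.

\end{document}
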